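\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\title{On Sample Quantiles at Estimated Directions:\\ Stability for Every Distribution and the Exact Cost of Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The historical Value-at-Risk of an estimated portfolio is a sample quantile in an estimated direction. Its asymptotic theory is usually derived from continuity assumptions on projected densities and conditional means. We prove that, for every law on $\RR^p$, the Bahadur expansion at an estimated direction and the Euler formula for the gradient hold at almost every portfolio and level. No density, moment or smoothness is needed. At each prescribed level we characterize, up to a null set, the portfolios at which the expansion holds.

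We then determine what heavy tails cost at second order. For a bounded density with $\gamma$ finite moments, the optimal exponent of the remainder at almost every portfolio and level is
\[
\min\Big\{\frac34,\ \frac12+\frac{(p-1)\gamma}{2(p+1+\gamma)}\Big\}.
\]
The Bahadur--Kiefer rate $n^{-3/4}$ therefore has the sharp moment threshold $(p+1)/(2p-3)$, and we find the limit law of the remainder from that threshold on. With known weights no moment is required.
\end{abstract}

\section{Notation}

\begin{itemize}
\item $R\in\RR^p$, $p\ge2$: return vector, with i.i.d.\ copies $R_1,\dots,R_n$.
\item $X=-R$: vector of asset losses, with law $P$ and, if it exists, density $f$.
\item $L_w=w^\top X$: portfolio loss, with density $f_w$ if it exists.
\item $A_z=\{x:w^\top x\le t\}$: half-space indexed by $z=(w,t)$.
\item $F(z)=P(A_z)$, $F_n(z)$: its population and empirical probabilities; $\Delta_n=F_n-F$.
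\item $q_u(w)=\inf\{t:F(w,t)\ge u\}$, $\hat q_u(w)$: population and sample quantiles.
\item $w_0$, $\hat w$: reference and estimated weights; $q_0=q_\alpha(w_0)$ and $z_0=(w_0,q_0)$.
\item $B(w,\delta)$: Euclidean ball; $e_1,\dots,e_p$: coordinate vectors.
\item $H^a$: $L^2$ Sobolev space of order $a$; $S^p$: unit sphere of $\RR^{p+1}$.
\item a.e.: almost every, with respect to Lebesgue measure.
\end{itemize}

\section{Introduction}

Bahadur \cite{Bah} linearized the sample quantile of a fixed distribution. Kiefer \cite{Kie} showed that the remainder has order $n^{-3/4}$ in probability, and Ghosh \cite{Gho} showed that a positive derivative at the quantile suffices at first order. In portfolio work the weights are estimated too, so the distribution being sampled depends on the data. Lakshminarayan \cite{Lak} splits the error $\hat q_\alpha(\hat w)-q_0$ into a directional term $D_1$, an empirical term $D_2$ and a remainder $D_3$, and calls this the Q-Q orthogonality decomposition. The stability theorem of \cite{Lak} assumes a Lipschitz projected density, regularity of $w\mapsto q_\alpha(w)$, and a Bahadur representation that is uniform in $w$. That paper also asks whether heavy tails change the rate of the remainder, and argues that in the multivariate $t$ family they change only constants.

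Two questions remain once the parametric model is dropped. For which laws does the expansion hold? Can heavy tails change its rate?

The empirical process is not the obstacle, since half-spaces form a Donsker class for every law. The difficulty lies in the population quantile. General results on estimated parameters, such as \cite{Ran}, assume that the population functional is differentiable. Gouri\'eroux, Laurent and Scaillet \cite{GLS}, Tasche \cite{Tas} and Hong \cite{Hon} prove the Euler formula $\nabla q_\alpha(w)=-\EE[R\mid L_w=q_\alpha(w)]$ under density and continuity assumptions. With a moment of order greater than one, the theory of curves of measures \cite[Section 8.4]{AGS} gives a directional derivative in a mean over levels. That does not control the quantile at a given level.

Uniform Bahadur--Kiefer bounds for directional quantiles are due to Ahidar-Coutrix and Berthet \cite{AB} and Ahidar-Coutrix \cite{AC}. The latter needs only continuous projections on the probability scale. On the quantile scale, where Value-at-Risk (VaR) is measured, both assume uniform smoothness and positivity of the projected distributions.

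\section{Our Contribution}

We show that the required regularity is automatic outside a null set. The law may be discrete or singular, and its tails may be arbitrarily heavy. The proof uses two geometric facts. Distant observations rarely cross the quantile hyperplane, whatever the tails are. Also, when one weight increases, observations are exchanged across that hyperplane in a monotone way. The second fact lets us work at a prescribed level such as $\alpha=0.99$.

At second order heavy tails can change the exponent, but only when the direction is estimated. With two assets and a bounded density, a finite variance guarantees the rate $n^{-7/10}$ and no better power, and three moments are needed for $n^{-3/4}$. With four or more assets a finite mean suffices. The upper bound draws on the smoothing effect of projections, familiar from harmonic analysis \cite{Str,PS,Rub}. The lower bound is an explicit smooth density for which the better rate fails at a.e.\ portfolio and level.

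\section{Preliminaries and Assumptions}\label{sec:pre}

The law $P$ is arbitrary unless stated otherwise. The functions $F$ and $q$ are Borel, and we take jointly measurable versions of densities and conditional laws. By monotonicity, the one-sided limits below can be computed along rational increments. The exceptional sets are therefore measurable, and we apply Fubini's theorem to them without comment. We often use that $q_u(w)\le t$ if and only if $F(w,t)\ge u$.

\subsection{Regular pairs}

Call $(w_0,\alpha)\in\RR^p\times(0,1)$ \emph{regular} if there are $m\in\RR^p$ and $\sigma\ge0$ with
\begin{equation}\label{eq:reg}
q_u(w)=q_0+m^\top(w-w_0)+\sigma(u-\alpha)+o(\|w-w_0\|+|u-\alpha|).
\end{equation}
In the classical case $\sigma=1/f_{w_0}(q_0)$. Discrete and singular losses can give $\sigma=0$. At a regular pair define the remainder
\[
\rho_n(w)=\hat q_\alpha(w)-q_0-m^\top(w-w_0)-\sigma\{\alpha-F_n(z_0)\}.
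\]
We write the Q-Q decomposition as $\hat q_\alpha(\hat w)-q_0=D_1+D_2+D_3$, with
\[
D_1=q_\alpha(\hat w)-q_0,\qquad D_2=\sigma\{\alpha-F_n(\hat w,q_\alpha(\hat w))\}.
\]
Here $\sigma$ replaces the factor $1/f_{\hat w}(q_\alpha(\hat w))$ of \cite{Lak}, which need not exist.

\subsection{Two conditions at a single direction}

Let $U$ be uniform on $(0,1)$ and independent of $X$. The randomized rank
\[
U_w=F(w,L_w-)+U\{F(w,L_w)-F(w,L_w-)\}
\]
is uniform, and $L_w=q_{U_w}(w)$ almost surely \cite{Rus}. The following conditions involve no perturbation of $w$.
\begin{itemize}
\item[(B1)] The map $u\mapsto q_u(w)$ has a finite derivative $\sigma(w)$ at $\alpha$.
\item[(B2)] There are an integer $K$ and $c_0>0$ such that, for all small $y>0$,
\[
\PP(\|X\|<K,\ \alpha<U_w<\alpha+y)\ge c_0y,\qquad
\PP(\|X\|<K,\ \alpha-y<U_w<\alpha)\ge c_0y.
\]
\end{itemize}
Condition (B1) is the usual univariate condition for known weights. Condition (B2) says that the scenarios with loss near VaR do not all escape to infinity.

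\subsection{Results taken from the literature}

\begin{itemize}
\item[(F1)] Let $q:\RR^p\to\RR$ be Borel. Suppose that $\limsup_{\tau\to0}|q(w+\tau e_i)-q(w)|/|\tau|<\infty$ for every $i$ and a.e.\ $w$ in a measurable set $S$. Then $S$ is, up to a null set, a countable union of measurable sets on each of which $q$ is Lipschitz. This follows from \cite[3.1.9]{Fed} on coordinate lines, then \cite[3.1.4 and 3.1.8]{Fed}.
\item[(F2)] Half-spaces form a Donsker class for every $P$ \cite[Chapter 19]{vdV}. Hence $\sup_z|\Delta_n(z)|=O_P(n^{-1/2})$. Also $\Delta_n(\hat z)-\Delta_n(z_0)=o_P(n^{-1/2})$ whenever $P(A_{\hat z}\triangle A_{z_0})\to0$ in probability.
\item[(F3)] The hemispherical transform $\mathcal Hg(z)=\int_{S^p}\one\{z^\top\theta\le0\}g(\theta)\,d\theta$ is bounded from $L^2(S^p)$ to $H^{(p+1)/2}(S^p)$. Its eigenvalue on spherical harmonics of degree $k$ is $O(k^{-(p+1)/2})$ \cite{Rub}.
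\end{itemize}

\section{Main Results and Organization of the Paper}

\begin{theorem}[Regularity for every law]\label{thm:pop}
Let $P$ be any probability law on $\RR^p$.
\begin{enumerate}
\item[(a)] Fix any $\alpha\in(0,1)$. For a.e.\ $w_0$, the pair $(w_0,\alpha)$ is regular if and only if it satisfies (B1) and (B2).
\item[(b)] Almost every pair $(w_0,\alpha)$ is regular, and its gradient is $m=-\EE[R\mid L_{w_0}=q_0]$. In particular this conditional mean exists.
\item[(c)] Let $p\ge3$ and let $P$ have a square-integrable density. Then $f_{w_0}$ is continuous for a.e.\ $w_0$. For every $\alpha$, a.e.\ $w_0$ with $f_{w_0}(q_0)>0$ gives a regular pair.
\end{enumerate}
\end{theorem}

\begin{theorem}[Stability]\label{thm:stab}
At a regular pair, every estimator with $\hat w\to w_0$ in probability satisfies
\begin{equation}\label{eq:main}
\hat q_\alpha(\hat w)-q_0=m^\top(\hat w-w_0)+\sigma\{\alpha-F_n(z_0)\}+o_P(n^{-1/2}+\|\hat w-w_0\|).
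\end{equation}
Up to errors of the same order, the first two terms on the right are $D_1$ and $D_2$, and $D_3$ vanishes.

Conversely, suppose that for some $m$ and $\sigma\ge0$, and every deterministic sequence $w_n=w_0+O(n^{-1/2})$,
\[
\sqrt n\{\hat q_\alpha(w_n)-q_0-m^\top(w_n-w_0)\}\xrightarrow{d}N(0,\sigma^2\alpha(1-\alpha)).
\]
Then $(w_0,\alpha)$ is regular.
\end{theorem}

The estimator $\hat w$ may depend on the sample in any way and may converge at any rate. We call it \emph{asymptotically linear} if
\begin{equation}\label{eq:lin}
\hat w-w_0=\frac1n\sum_{i=1}^n\xi(R_i)+o_P(n^{-1/2}),\qquad \EE\xi(R)=0,\quad\EE\|\xi(R)\|^2<\infty.
\end{equation}
For the second-order results put
\[
\gamma_p=\frac{p+1}{2p-3},\qquad s=s(\gamma)=\frac{(p-1)\gamma}{p+1+\gamma},\qquad 0<\gamma\le\gamma_p .
\]
Then $s$ is increasing in $\gamma$ and $s(\gamma_p)=1/2$.

\begin{theorem}[The remainder]\label{thm:rem}
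Let $P$ have a bounded density. The following hold at a.e.\ $(w_0,\alpha)$.
\begin{enumerate}
\item[(a)] If $\EE\|R\|^\gamma<\infty$ with $0<\gamma\le\gamma_p$, then every $\sqrt n$-consistent $\hat w$ satisfies
\[
\rho_n(\hat w)=o_P(n^{-(1+s)/2})+O_P(n^{-3/4}).
\]
\item[(b)] Let $\EE\|R\|^{\gamma_p}<\infty$ and let \eqref{eq:lin} hold. Let $(h,Z)$ be the Gaussian limit of $\sqrt n(\hat w-w_0,\alpha-F_n(z_0))$, let $Z'$ be an independent standard normal variable, and let $\kappa$ be the law of $X$ given $L_{w_0}=q_0$. Then $\sigma>0$ and
\[
n^{3/4}\rho_n(\hat w)\xrightarrow{d}\sigma Z'\Big(\int\big|Z-\sigma^{-1}h^\top(x-m)\big|\,\kappa(dx)\Big)^{1/2},
\qquad n^{3/4}D_3\xrightarrow{d}\sigma Z'|Z|^{1/2}.
\]
\item[(c)] With known weights, $n^{3/4}\rho_n(w_0)\xrightarrow{d}\sigma Z'|Z|^{1/2}$ without any moment condition.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
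For each $0<\gamma\le\gamma_p$ there are integers $n_j\to\infty$ and a law with a bounded, positive, $C^\infty$ density and finite moments of all orders below $\gamma$, with the following property. At a.e.\ $(w_0,\alpha)$,
\[
n_j^{(1+s)/2}\,|\rho_{n_j}(\hat w)|\to\infty\quad\text{in probability}
\]
whenever $\sqrt n(\hat w-w_0,\alpha-F_n(z_0))$ converges to a law with a density on $\RR^{p+1}$.
\end{theorem}

The last condition holds, for example, if $\hat w-w_0$ is $N(0,n^{-1}I_p)$ and independent of the sample. Taking $\gamma=\gamma_p$ shows that the moment threshold cannot be lowered. For $\gamma<\gamma_p$, applying Theorem~\ref{thm:sharp} with a slightly larger $\gamma$ shows that the exponent in Theorem~\ref{thm:rem}(a) cannot be raised.

Section~\ref{sec:half} proves the two geometric lemmas. Sections~\ref{sec:pop} and~\ref{sec:stab} prove Theorems~\ref{thm:pop} and~\ref{thm:stab}. Sections~\ref{sec:rem} and~\ref{sec:sharp} prove Theorems~\ref{thm:rem} and~\ref{thm:sharp}. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:inf} applies them to inference.

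\section{Symmetric Differences of Half-Spaces without Moments}\label{sec:half}

\subsection{Distant observations}

A change of size $\delta$ in the weights moves the loss by at most $\delta\|X\|$. In \cite{Lak} this is handled by Markov's inequality, which needs a finite mean and gives a bound of order $\sqrt\delta$. We need the following property of a point $z=(w,t)$:
\begin{equation}\label{eq:tail}
\lim_{K\to\infty}\ \limsup_{\delta\downarrow0}\ \frac1\delta\,\PP\big(\|X\|>K,\ |L_w-t|\le\delta\|X\|\big)=0.
\end{equation}

\begin{lemma}\label{lem:tail}
For every law $P$ and every Lipschitz $g:\RR^p\to\RR$, property \eqref{eq:tail} holds at $(w,g(w))$ for a.e.\ $w$. In particular it holds at a.e.\ $z\in\RR^{p+1}$.
\end{lemma}

\begin{proof}
Fix $\varepsilon,M>0$, and let $E$ be the set of $w\in B(0,M)$ at which the left side of \eqref{eq:tail} exceeds $\varepsilon$. Let $K$ be larger than twice the Lipschitz constant of $g$. By the Vitali covering lemma there are disjoint balls $B(w_i,4\delta_i)$, with $w_i\in E$ and $\delta_i\le1$, whose fivefold enlargements cover $E$ and for which
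\[
C_i=\{x:\|x\|>K,\ |w_i^\top x-g(w_i)|\le\delta_i\|x\|\}\quad\text{has}\quad P(C_i)>\varepsilon\delta_i .
\]

Fix $x$ with $\|x\|>K$ and put $\varphi(v)=\{v^\top x-g(v)\}/\|x\|$. This function increases at rate at least $1/2$ in the direction of $x$, and it is $1/2$-Lipschitz in orthogonal directions. Each line parallel to $x$ therefore contains exactly one zero of $\varphi$.

Suppose that $x\in C_i$, and that such a line meets $B(w_i,\delta_i)$. At its point nearest to $w_i$ we have $|\varphi|\le3\delta_i/2$. Its zero is within $3\delta_i$ of that point, and so lies in $B(w_i,4\delta_i)$. These larger balls are disjoint. Hence the projections on $x^\perp$ of the balls $B(w_i,\delta_i)$ with $x\in C_i$ are disjoint, and
\[
\sum_i\delta_i^{p-1}\one_{C_i}(x)\le(M+1)^{p-1}.
\]
Integration in $x$ gives $\varepsilon\sum_i\delta_i^p\le(M+1)^{p-1}\PP(\|X\|>K)$. The measure of $E$ is at most a dimensional constant times $\sum_i\delta_i^p$. Letting $K\to\infty$ shows that $E$ is null. For the last assertion take $g$ constant.
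\end{proof}

\subsection{Exchange across the quantile hyperplane}

Lemma~\ref{lem:tail} can be applied at a fixed level only after the graph of $q_\alpha$ has been covered by Lipschitz graphs. The next lemma does this. Its monotonicity step is a continuous analogue of Lov\'asz's crossing argument for halving lines \cite{Lov}.

Fix $\alpha$, and let $S_\alpha$ be the set of $w$ satisfying (B1) and (B2).

\begin{lemma}\label{lem:exch}
Up to a null set, $S_\alpha$ is a countable union of measurable sets on each of which $q_\alpha$ is Lipschitz.
\end{lemma}

\begin{proof}
Let $\Omega_w=\{U_w\le\alpha\}$. This event has probability $\alpha$. Almost surely $L_w\le q_\alpha(w)$ on it and $L_w\ge q_\alpha(w)$ off it. For $e\in\{\pm e_1,\dots,\pm e_p\}$ and an integer $\lambda$, put
\[
N_\lambda(w)=\PP(\Omega_w,\ e^\top X>\lambda).
\]
Let $w'=w+\tau e$ with $\tau>0$, and let $c=\{q_\alpha(w')-q_\alpha(w)\}/\tau$. Then $e^\top X\ge c$ on $\Omega_w\setminus\Omega_{w'}$, and $e^\top X\le c$ on $\Omega_{w'}\setminus\Omega_w$. The two events have equal probability. Consequently
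\begin{equation}\label{eq:flux}
N_\lambda(w)-N_\lambda(w')=
\begin{cases}
\PP(\Omega_{w'}\setminus\Omega_w,\ e^\top X\le\lambda),&c>\lambda,\\
\PP(\Omega_w\setminus\Omega_{w'},\ e^\top X>\lambda),&c\le\lambda.
\end{cases}
\end{equation}
Thus $N_\lambda$ is nonincreasing in the direction $e$. By Lebesgue's theorem on monotone functions, for a.e.\ $w$ the left side of \eqref{eq:flux} is $O(\tau)$ for every $e$ and $\lambda$.

Take such a $w$ in $S_\alpha$, with constants $\sigma,K,c_0$ from (B1) and (B2). Choose $M$ so that $N_\lambda(w)-N_\lambda(w')<c_0M\tau$ for $\lambda=\pm K$ and all small $\tau$. We claim that $|c|\le K+(\sigma+1)M$ for small $\tau$.

Suppose that $c>K+(\sigma+1)M$. On the event $\{\|X\|<K,\ \alpha<U_w<\alpha+M\tau\}$, condition (B1) gives
\[
L_{w'}\le q_\alpha(w)+(\sigma+1)M\tau+K\tau<q_\alpha(w').
\]
This event is therefore contained in $\Omega_{w'}\setminus\Omega_w$. By \eqref{eq:flux} and (B2), $N_K(w)-N_K(w')\ge c_0M\tau$, a contradiction.

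If $c<-K-(\sigma+1)M$, then in the same way $L_{w'}>q_\alpha(w')$ on $\{\|X\|<K,\ \alpha-M\tau<U_w<\alpha\}$. This event lies in $\Omega_w\setminus\Omega_{w'}$, and \eqref{eq:flux} with $\lambda=-K$ gives a contradiction. The claim follows, and (F1) completes the proof.
\end{proof}

\section{Differentiability of the Population Quantile}\label{sec:pop}

\subsection{A prescribed level}

\begin{proof}[Proof of Theorem~\ref{thm:pop}(a)]
\emph{Sufficiency.} By Lemma~\ref{lem:exch} and the theorems of Lusin and Egorov, almost all of $S_\alpha$ is covered by countably many compact sets $E\subset S_\alpha$ with three properties:
\begin{itemize}
\item $q_\alpha$ agrees on $E$ with a Lipschitz function $g$ defined on $\RR^p$;
\item $\sigma(\cdot)$ is continuous on $E$;
\item the difference quotients in (B1) converge uniformly on $E$.
\end{itemize}
Almost every $w_0\in E$ is a density point of $E$ at which $g$ is differentiable and, by Lemma~\ref{lem:tail}, \eqref{eq:tail} holds at $z_0$. We prove \eqref{eq:reg} at such a point, with $m=\nabla g(w_0)$ and $\sigma=\sigma(w_0)$.

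Let $\delta=\|w-w_0\|+|u-\alpha|\to0$. Let $v$ be a point of $E$ nearest to $w$, and put $d=\|v-w\|$. Since $w_0$ is a density point, $d=o(\delta)$. The three properties give, uniformly for $|u'-\alpha|\le2\delta$,
\begin{equation}\label{eq:onE}
q_{u'}(v)=q_0+m^\top(w-w_0)+\sigma(u'-\alpha)+o(\delta).
\end{equation}

It remains to pass from $v$ to $w$. Fix $\varepsilon\in(0,1)$, put $C=\|m\|+2\sigma+2$, and let $K\ge C$ and $|t-q_0|\le C\delta$. Suppose that
\[
v^\top x\le t<w^\top x-Kd\qquad\text{or}\qquad w^\top x+Kd\le t<v^\top x .
\]
Then $|(w-v)^\top x|>Kd$, so $\|x\|>K$. Also $t$ lies between $v^\top x$ and $w^\top x$, so
\[
|w_0^\top x-q_0|\le2\delta\|x\|+C\delta\le3\delta\|x\|.
\]
By \eqref{eq:tail}, we can fix $K$ so that such $x$ have probability at most $\varepsilon\delta$ for all small $\delta$. Hence
\[
F(w,t+Kd)\ge F(v,t)-\varepsilon\delta,\qquad F(w,t-Kd)\le F(v,t)+\varepsilon\delta .
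\]
Take $t=q_{u+\varepsilon\delta}(v)$ in the first inequality and $t=q_{u-\varepsilon\delta}(v)-\varepsilon\delta$ in the second. Both choices are allowed by \eqref{eq:onE}. We obtain
\[
q_{u-\varepsilon\delta}(v)-\varepsilon\delta-Kd\le q_u(w)\le q_{u+\varepsilon\delta}(v)+Kd .
\]
Since $Kd=o(\delta)$ and $\varepsilon$ is arbitrary, \eqref{eq:onE} gives \eqref{eq:reg}.

\emph{Necessity.} Regularity contains (B1). By (F1) and Lemma~\ref{lem:tail}, property \eqref{eq:tail} holds at $z_0$ for a.e.\ $w_0$ such that $(w_0,\alpha)$ is regular. For small $y$, the inequality $|U_{w_0}-\alpha|<y$ implies $|L_{w_0}-q_0|\le(\sigma+1)y$. So for $K$ large enough and all small $y$,
\[
\PP(\|X\|\ge K,\ |U_{w_0}-\alpha|<y)\le y/2 .
\]
As $U_{w_0}$ is uniform, (B2) holds with $c_0=1/2$.
\end{proof}

\subsection{Almost every level and the Euler formula}

\begin{proof}[Proof of Theorem~\ref{thm:pop}(b)]
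Fix $w$. The monotone function $u\mapsto q_u(w)$ satisfies (B1) at a.e.\ level. The functions $u\mapsto\PP(\|X\|<K\mid U_w=u)$ increase to $1$ a.e. Almost every level is thus a Lebesgue point of one of them at which it is positive, and (B2) holds there. By part (a), a.e.\ pair is regular. Write $m(w,u)$ for the gradient.

To identify it without moments, put $Y_w=\arctan L_w$. Fix $i$, and let $J(w)=\EE\{|X_i|/(1+L_w^2)\}$, where $X_i$ is the $i$th coordinate of $X$. For every $w$ we have $\int_\RR J(w+\tau e_i)\,d\tau\le\pi$. Hence, for a.e.\ $w$, $J(w)<\infty$ and
\[
\frac1\tau\,\EE|Y_{w+\tau e_i}-Y_w|=\frac1\tau\int_0^\tau J(w+ye_i)\,dy\to J(w)\qquad(\tau\downarrow0).
\]
Fix such a $w$ for which a.e.\ level is regular. Finiteness of $J(w)$ shows that $\EE[X_i\mid L_w]$ exists. The quotients $(Y_{w+\tau e_i}-Y_w)/\tau$ converge pointwise to $X_i/(1+L_w^2)$, and by Scheff\'e's lemma they converge in $L^1$.

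The quantile coupling minimizes the mean of every convex function of a difference \cite{CSS}. Applying this to $y\mapsto(|y|/\tau-M)_+$ shows that the functions
\[
u\mapsto\{\arctan q_u(w+\tau e_i)-\arctan q_u(w)\}/\tau
\]
are uniformly integrable along any sequence $\tau\downarrow0$. They converge for a.e.\ $u$. For $\Psi\in C^1[-\pi/2,\pi/2]$ we may therefore differentiate both sides of
\[
\EE\Psi(Y_{w+\tau e_i})=\int_0^1\Psi(\arctan q_u(w+\tau e_i))\,du
\]
at $\tau=0+$. This gives
\[
\EE\frac{\Psi'(Y_w)X_i}{1+L_w^2}=\EE\frac{\Psi'(Y_w)\,m_i(w,U_w)}{1+L_w^2}.
\]
Since $\Psi'$ is an arbitrary continuous function, $\EE[X_i\mid L_w]=\EE[m_i(w,U_w)\mid L_w]$.

Finally, let $u<u'$ be regular levels with $q_u(w)=q_{u'}(w)$. The nonnegative function $q_{u'}-q_u$ has a minimum at $w$, so $m(w,u)=m(w,u')$. Thus $m(w,U_w)$ is a function of $L_w$, and it equals $\EE[X\mid L_w]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}(c)]
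The Fourier transform of $f_w$ is $\lambda\mapsto\hat f(\lambda w)$. Plancherel's theorem in polar coordinates gives
\begin{equation}\label{eq:planch}
\int_{S^{p-1}}\int_\RR|\hat f(\lambda w)|^2|\lambda|^{p-1}\,d\lambda\,dw=C\|f\|_2^2 .
\end{equation}
For $p\ge3$, the Cauchy--Schwarz inequality on $|\lambda|>1$ yields
\[
\int_{S^{p-1}}\int_\RR|\hat f(\lambda w)|\,d\lambda\,dw\le C(\|f\|_1+\|f\|_2).
\]
So $f_w$ is continuous for a.e.\ $w$. Apply the same bound to $f\one\{\|x\|\ge K\}$. The supremum of its projected density decreases in $K$, and its integral over $S^{p-1}$ tends to zero. Hence this supremum tends to zero for a.e.\ $w$. For such $w$, the inequality $f_w(q_\alpha(w))>0$ implies (B1) and (B2), and part (a) applies.
\end{proof}

\section{Main Stability Theorem}\label{sec:stab}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Put $\hat t=\hat q_\alpha(\hat w)$, so that $F_n(\hat w,\hat t-1/n)<\alpha\le F_n(\hat w,\hat t)$. With probability tending to one this gives
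\begin{equation}\label{eq:sand}
q_{\alpha-\Delta_n(\hat w,\hat t)}(\hat w)\le\hat t\le q_{\alpha-\Delta_n(\hat w,\hat t-1/n)}(\hat w)+1/n .
\end{equation}
By (F2), both levels are $\alpha+O_P(n^{-1/2})$. By \eqref{eq:reg}, $\hat t\to q_0$ in probability, and \eqref{eq:main} follows at once if $\sigma=0$.

If $\sigma>0$, then $q_u(w_0)\ne q_0$ for $u\ne\alpha$. Hence $\PP(L_{w_0}=q_0)=0$ and $F(z_0)=\alpha$. By dominated convergence, $P(A_z\triangle A_{z_0})\to0$ as $z\to z_0$. By (F2), both levels in \eqref{eq:sand} equal $\alpha-\Delta_n(z_0)+o_P(n^{-1/2})$. Now \eqref{eq:reg} gives \eqref{eq:main}.

The assertion on $D_1$ is \eqref{eq:reg} with $u=\alpha$. For $D_2$ we may assume $\sigma>0$. The function $u\mapsto q_u(w)$ is constant between $\alpha$ and $F(w,q_\alpha(w))$, so \eqref{eq:reg} forces $F(w,q_\alpha(w))-\alpha=o(\|w-w_0\|)$. Together with (F2), this proves the assertion on $D_2$. The one on $D_3$ follows by subtraction.

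For the converse, put
\[
\psi_n(y)=\sqrt n\{q_{\alpha+y/\sqrt n}(w_n)-q_0-m^\top(w_n-w_0)\}.
\]
The statistic in the theorem is distributed as $\psi_n(Z_n)$, where $\alpha+Z_n/\sqrt n$ is the $\lceil n\alpha\rceil$th of $n$ uniform order statistics. Here $Z_n\xrightarrow{d}Z\sim N(0,\alpha(1-\alpha))$, and $\psi_n(Z_n)\xrightarrow{d}\sigma Z$ by hypothesis.

If $\psi_n(y)\ge\sigma y+\varepsilon$ infinitely often, monotonicity of $\psi_n$ gives $\PP(\sigma Z\ge\sigma y+\varepsilon)\ge\PP(Z\ge y)$, which is false. The other side is symmetric. So $\psi_n(y)\to\sigma y$, and by monotonicity the convergence is uniform on $[-1,1]$. The sequence $w_n$ was arbitrary, so the convergence is also uniform over $\|w_n-w_0\|\le n^{-1/2}$. This is \eqref{eq:reg}.
\end{proof}

\section{The Remainder under Heavy Tails}\label{sec:rem}

In this section $P$ has a density. Write $f_0=f_{w_0}(q_0)$, and write local parameters as $\zeta=(h,\tau)\in\RR^p\times\RR$.

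\subsection{The local empirical process}

Local Gaussian limits of the following type appear in \cite{KP} and, for least absolute deviations, in \cite{Arc}. Here they require no smoothness.

\begin{lemma}\label{lem:local}
For a.e.\ $(w_0,\alpha)$ we have $0<f_0<\infty$ and $\sigma=1/f_0$, and $F$ is differentiable at $z_0$ with gradient $f_0(-m,1)$. Moreover,
\[
W_n(\zeta)=n^{3/4}\{\Delta_n(z_0+\zeta/\sqrt n)-\Delta_n(z_0)\}
\]
converges weakly, for uniform convergence on compact sets, to a continuous centered Gaussian process $W$ with $W(0)=0$ and
\begin{equation}\label{eq:cov}
\EE\{W(\zeta)-W(\zeta')\}^2=f_0\int|\tau-\tau'-(h-h')^\top x|\,\kappa(dx).
\end{equation}
For any centered square-integrable $\xi$, the convergence is joint with that of $n^{-1/2}\sum_i\xi(R_i)$, and the limits are independent.
\end{lemma}

\begin{proof}
Fix $w\ne0$, and let $\kappa_t$ be the law of $X$ given $L_w=t$. Let $\mu_\delta$ be $\delta^{-1}$ times the law of $((L_w-t)/\delta,X)$. Almost every $t$ is a Lebesgue point of $f_w$ and of $t\mapsto f_w(t)\int\varphi\,d\kappa_t$, for all $\varphi$ in a countable dense subset of $C_c(\RR^p)$. At such $t$, the measures $\mu_\delta$ converge vaguely to $f_w(t)\,dy\otimes\kappa_t(dx)$.

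Since $q_U(w)$ has density $f_w$, null sets of thresholds correspond to null sets of levels. So, for a.e.\ pair, this vague convergence and \eqref{eq:tail} hold at $z_0$, and $0<f_0<\infty$.

In the coordinates $(y,x)$ of $\mu_\delta$, the set $A_{z_0+\delta\zeta}\setminus A_{z_0+\delta\zeta'}$ is
\[
\{\tau'-h'^\top x<y\le\tau-h^\top x\}.
\]
The limit measure does not charge its boundary. Insert a compactly supported continuous cutoff in $x$ that equals one on $\|x\|\le K$. The truncated integrals converge, even if $\zeta,\zeta'$ vary with $\delta$ and converge. By \eqref{eq:tail}, the omitted part has a limit superior that vanishes as $K\to\infty$. It follows that $\kappa$ has a finite mean and that, uniformly for bounded $\zeta,\zeta'$,
\begin{equation}\label{eq:wedge}
\frac1\delta P(A_{z_0+\delta\zeta}\setminus A_{z_0+\delta\zeta'})\to f_0\int\{\tau-\tau'-(h-h')^\top x\}_+\,\kappa(dx).
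\end{equation}
Thus $F$ is differentiable at $z_0$ with $\partial_tF=f_0$. Differentiating $F(w,q_u(w))=u$ at a regular pair identifies the gradient and $\sigma$.

The process $W_n$ is the empirical process indexed by $\phi_{n,\zeta}=n^{1/4}(\one_{A_{z_0+\zeta/\sqrt n}}-\one_{A_{z_0}})$. For $\|\zeta\|\le M$ these are VC classes of bounded index, with envelopes
\[
n^{1/4}\one\{|L_{w_0}-q_0|\le M(1+\|X\|)/\sqrt n\}.
\]
The envelopes have bounded second moments, by \eqref{eq:tail} and differentiability of $F$. They are $o(\sqrt n)$, so the Lindeberg condition holds. Formula \eqref{eq:wedge} gives asymptotic equicontinuity in $L^2(P)$ and convergence of the covariances. These are the hypotheses of the central limit theorem for changing classes \cite[Theorem 19.28]{vdV}.

Finally, $\|\EE\,\xi\phi_{n,\zeta}\|^2\le C\,\EE[\|\xi\|^2\one\{\phi_{n,\zeta}\ne0\}]\to0$. The Lindeberg--Feller theorem gives the joint convergence and the independence.
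\end{proof}

Let $\mathcal E(z)=F(z)-\alpha-f_0\{t-q_0-m^\top(w-w_0)\}$ be the Taylor remainder of $F$. Let $\hat w$ be $\sqrt n$-consistent, and put $\hat z=(\hat w,\hat q_\alpha(\hat w))$ and $\hat\zeta=\sqrt n(\hat z-z_0)$. By Theorem~\ref{thm:stab}, $\hat\zeta=O_P(1)$. Almost surely no hyperplane contains more than $p$ observations, so $F_n(\hat z)=\alpha+O_P(1/n)$. Substituting $F_n=F+\Delta_n$ gives
\begin{equation}\label{eq:id}
f_0\,\rho_n(\hat w)=-\mathcal E(\hat z)-n^{-3/4}W_n(\hat\zeta)+O_P(1/n).
\end{equation}
The empirical term is $O_P(n^{-3/4})$ whatever the tails. They can affect the rate only through $\mathcal E$.

\subsection{From moments to smoothness}

\begin{lemma}\label{lem:smooth}
If $f$ is bounded and $\EE\|R\|^\gamma<\infty$ with $0<\gamma\le\gamma_p$, then $\mathcal E(z)=o(\|z-z_0\|^{1+s})$ for a.e.\ $(w_0,\alpha)$.
\end{lemma}

\begin{proof}
Map $x$ to $\theta=(x,-1)/\sqrt{1+\|x\|^2}\in S^p$. The image of $P$ has density
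\[
g(\theta)=f(x)(1+\|x\|^2)^{(p+1)/2}
\]
on the lower hemisphere, and $F=\mathcal Hg$. Put $r=1+\gamma/(p+1)$. Then $1<r\le2$, $s=(p-1)(1-1/r)$, and
\[
\int g^r\le\|f\|_\infty^{r-1}\,\EE(1+\|X\|^2)^{\gamma/2}<\infty .
\]

Since $F(w,t)=F(w/|t|,\pm1)$ for $t\ne0$, it suffices to show that each of the functions $F(\cdot,\pm1)$ has, at a.e.\ point, an affine approximation with error $o(\delta^{1+s})$ on balls of radius $\delta$. Fix the sign and regard $\mathcal Hg$ as a function of $w$. For a continuous function $v$ and $j\ge0$ define
\begin{equation}\label{eq:beta}
\beta_j(v)(w)=\inf_{\deg\pi\le p}\ \sup_{B(w,2^{-j})}|v-\pi|,
\end{equation}
where $\pi$ ranges over polynomials. This is subadditive in $v$. By Lemma~\ref{lem:poly}(b) in the Appendix, it is enough to prove that $2^{j(1+s)}\beta_j(\mathcal Hg)\to0$ a.e.\ on each cube $Q$.

If $r=2$, then $p=2$ and $s=1/2$, and this follows from (F3) and Lemma~\ref{lem:poly}(a). Let $r<2$. For any function $\psi$ on $S^p$ we have
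\begin{equation}\label{eq:two}
\|\beta_j(\mathcal H\psi)\|_{L^1(Q)}\le C2^{-j}\|\psi\|_1,\qquad
\|\beta_j(\mathcal H\psi)\|_{L^2(Q)}^2\le C2^{-j(p+1)}\|\psi\|_2^2 .
\end{equation}
The second bound follows from (F3) and Lemma~\ref{lem:poly}(a), after multiplication by a smooth cutoff. For the first, take $\pi$ constant. With $z=(w,\pm1)$ this gives
\[
\beta_j(\mathcal H\psi)(w)\le\int|\psi(\theta)|\,\one\{|z^\top\theta|\le2^{-j}\}\,d\theta .
\]
For each $\theta$, the indicator confines $z/\|z\|$ to an equatorial band of area $O(2^{-j})$. It therefore confines $w\in Q$ to a set of measure $O(2^{-j})$.

Split $g=g_j'+g_j''$, where $g_j'=g\one\{g>\lambda_j\}$ and $\lambda_j=2^{j(p-1)/r}$. Note that $2^{js}=\lambda_j^{r-1}$ and $2^{j(2s-p+1)}=\lambda_j^{r-2}$. By \eqref{eq:two} and summation of geometric series,
\begin{align*}
\sum_j\|2^{j(1+s)}\beta_j(\mathcal Hg_j')\|_{L^1(Q)}&\le C\int g\sum_{j:\lambda_j<g}\lambda_j^{r-1}\le C\int g^r,\\
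\sum_j\|2^{j(1+s)}\beta_j(\mathcal Hg_j'')\|_{L^2(Q)}^2&\le C\int g^2\sum_{j:\lambda_j\ge g}\lambda_j^{r-2}\le C\int g^r .
\end{align*}
Both sequences of functions therefore tend to zero a.e.\ on $Q$. Subadditivity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rem}]
Part (a) follows from \eqref{eq:id} and Lemmas~\ref{lem:local} and~\ref{lem:smooth}.

In part (b), $\mathcal E(\hat z)=o_P(n^{-3/4})$. By Theorem~\ref{thm:stab} and Lemma~\ref{lem:local}, $(W_n,\hat\zeta)$ converges to $(W,\zeta)$, where $\zeta=(h,m^\top h+\sigma Z)$ is independent of $W$. Hence $n^{3/4}\rho_n(\hat w)\xrightarrow{d}-\sigma W(\zeta)$, and \eqref{eq:cov} gives the stated law.

For $D_3$, put $\tilde z=(\hat w,q_\alpha(\hat w))$ and $\tilde\zeta=\sqrt n(\tilde z-z_0)$. Expanding $F_n(\hat z)-F_n(\tilde z)$ as in \eqref{eq:id} gives
\[
n^{3/4}f_0D_3=W_n(\tilde\zeta)-W_n(\hat\zeta)+o_P(1).
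\]
The difference $\hat\zeta-\tilde\zeta$ converges to $(0,\sigma Z)$, jointly with $(W_n,\hat\zeta)$. By \eqref{eq:cov}, the limit of the right side is conditionally normal with variance $|Z|$.

For part (c), a bounded density is square integrable. By \eqref{eq:planch}, $f_w\in H^{1/2}(\RR)$ for a.e.\ $w$, so $F(w,\cdot)$ is locally in $H^{3/2}$. Lemma~\ref{lem:poly} with $d=1$ gives $\mathcal E(w_0,t)=o(|t-q_0|^{3/2})$ for a.e.\ pair. Now argue as in (b) with $h=0$.
\end{proof}

\section{Sharpness of the Moment Threshold}\label{sec:sharp}

The construction places thin, rippled layers of mass far from the origin. A small change in the weights sweeps the quantile hyperplane across a whole ripple, while a change of the same size in the threshold does not.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The law.} For $j\ge j_0$ put
\[
\delta_j=2^{-j!},\quad n_j=\delta_j^{-2},\quad \varepsilon_j=j\delta_j^s,\quad b_j=\delta_j/j,\quad T_j=\big(2^jj^p\delta_j^{-(p-1-s)}\big)^{1/(p+1)}.
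\]
Choose $j_0$ so that $\sum_j\varepsilon_j<1$ and $b_jT_j\le1$. Let $\Phi$ be the logistic distribution function and $\phi=\Phi'$. Since $|\phi'|\le\phi$,
\[
G_j(y)=\Phi(y)+\tfrac12\delta_j\,\phi(y)\sin(y/\delta_j)
\]
is a distribution function with a smooth density at most $2\phi$. Let $Y$ have law $G_j$. Let $\eta=(\eta_2,\dots,\eta_p)$ be independent of $Y$, with a fixed smooth density compactly supported in $(0,1)^{p-1}$. Let $P_j$ be the law of
\[
\frac{(Y,\ 1,\ b_j\eta_3,\dots,b_j\eta_p)}{T_j^{-1}+b_j\eta_2},
\]
and put $P=(1-\sum_j\varepsilon_j)N(0,I_p)+\sum_j\varepsilon_jP_j$.

The law $P_j$ is supported in $T_j/2\le x_2\le T_j$. The map $x\mapsto(x_1,1,x_3,\dots,x_p)/x_2$ has Jacobian of modulus $x_2^{-(p+1)}$. So $P_j$ has a smooth density bounded by
\[
Cb_j^{-(p-1)}T_j^{-(p+1)}=C2^{-j}/\varepsilon_j .
\]
The supports form a locally finite family. Hence $P$ has a bounded, positive, $C^\infty$ density.

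Since $(p-1-s)/(p+1)=s/\gamma$, for $0<\gamma'<\gamma$ we have
\[
\varepsilon_j\int\|x\|^{\gamma'}dP_j\le C\varepsilon_jT_j^{\gamma'}\le C^j\delta_j^{s(1-\gamma'/\gamma)} .
\]
This is summable, so all moments of order below $\gamma$ are finite.

\emph{The Taylor remainder.} Fix a regular pair satisfying Lemma~\ref{lem:local} at which the first weight is nonzero. Near $z_0$, the probability $P_j(A_z)$ equals $\EE G_j(a_j(z,\eta))$ or one minus this quantity, according to the sign of that weight. Here
\[
a_j(z,\eta)=\frac1{w_1}\Big\{t(T_j^{-1}+b_j\eta_2)-w_2-b_j\sum_{k\ge3}w_k\eta_k\Big\}.
\]
These functions converge to $a(z)=-w_2/w_1$ in $C^2$ near $z_0$, uniformly in $\eta$. Put $\omega=\nabla a(z_0)$, which is nonzero.

Consider $z=z_0+\delta_j\zeta$ with $\zeta$ bounded, and divide $F$ into three parts.
\begin{itemize}
\item The Gaussian component, the components $i<j$ and the term $\Phi$ of component $j$ together have second derivatives $O(1/\delta_{j-1})$. Their sum is affine in $\zeta$ up to $O(\delta_j^{2-1/j})=o(\delta_j^{3/2})$.
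\item The components $i>j$ have total mass $o(\delta_j^{3/2})$.
\item The remaining part is the sine term of component $j$. Put $c_j=a_j(z_0,0)/\delta_j$. Since $b_j/\delta_j\to0$, its phase is $a_j(z,\eta)/\delta_j=c_j+\omega^\top\zeta+o(1)$, uniformly in $\eta$.
\end{itemize}
Hence there are affine functions $\ell_j$ such that, locally uniformly in $\zeta$,
\begin{equation}\label{eq:ripple}
\mathcal E(z_0+\delta_j\zeta)=\pm\tfrac12\phi(a(z_0))\,j\,\delta_j^{1+s}\{\ell_j(\zeta)+\sin(c_j+\omega^\top\zeta)+o(1)\}.
\end{equation}

\emph{Conclusion.} Let $B_j$ be one plus the norm of the coefficient vector of $\ell_j$. Every subsequence has a further subsequence along which the expression in braces, divided by $B_j$, converges locally uniformly to a real-analytic function $\Psi$. If $B_j$ stays bounded, $\Psi$ is an affine function plus a nonconstant sine. If $B_j\to\infty$, it is a nonzero affine function. In both cases its zero set is null.

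By Theorem~\ref{thm:stab}, the hypothesis on $\hat w$ and the inequality $\sigma>0$, the vector $\hat\zeta$ converges to a law with a density. Under that law $\Psi\ne0$ almost surely. Since $jB_j\to\infty$, formula \eqref{eq:ripple} shows that $\delta_j^{-(1+s)}|\mathcal E(\hat z)|\to\infty$ in probability along $n=n_j$. The other terms on the right of \eqref{eq:id} are $O_P(\delta_j^{3/2})$, and $1+s\le3/2$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The exceptional set}

Some exceptions are unavoidable. The VaR of a finitely supported law has kinks where two scenarios tie, and a gap in the support of $L_w$ produces a jump in the level. Regularity is invariant under positive scaling of $w$, so Theorem~\ref{thm:pop} also holds for a.e.\ portfolio on the budget hyperplane or the simplex. It does not certify a portfolio named in advance, such as equal weights. All statements concern a fixed law and a fixed dimension.

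\subsection{The effect of tail thickness}

For $p=2,3,4,5$ the threshold $\gamma_p$ equals $3$, $4/3$, $1$ and $6/7$, and it decreases to $1/2$. Larger portfolios tolerate heavier tails because integration over a hyperplane of higher dimension smooths more. The multivariate $t$ family shows no such threshold, because its function $F$ is smooth for every number of degrees of freedom.

The threshold is sharp for $\rho_n(\hat w)$, the error of the linear approximation used in inference. This error includes the nonlinearity of $D_1$. We do not claim that $\gamma_p$ is sharp for $D_3$ alone, and Theorem~\ref{thm:rem} is proved only for a.e.\ level.

\subsection{Dependent returns}

Theorem~\ref{thm:pop} concerns only the marginal law, and the proof of \eqref{eq:main} uses the sample only through (F2). So \eqref{eq:main} also holds for stationary absolutely regular returns with mixing coefficients $O(k^{-a})$, $a>1$, for which (F2) follows from \cite{AY}.

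\section{Bahadur Decomposition and Inference}\label{sec:inf}

Stars denote quantities computed from a nonparametric bootstrap sample $R_1^*,\dots,R_n^*$.

\begin{corollary}
At a regular pair, \eqref{eq:lin} implies
\[
\sqrt n\{\hat q_\alpha(\hat w)-q_0\}\xrightarrow{d}N(0,V),\qquad V=\operatorname{Var}\big(m^\top\xi(R)-\sigma\one\{L_{w_0}\le q_0\}\big).
\]
If also $\hat w^*-\hat w=n^{-1}\sum_i\{\xi(R_i^*)-\xi(R_i)\}+o_P(n^{-1/2})$, then the conditional law of $\sqrt n\{\hat q^*_\alpha(\hat w^*)-\hat q_\alpha(\hat w)\}$ converges in probability to the same limit.

In particular, let $R=\mu+\epsilon$, where $\epsilon$ has any fixed centered law with finite fourth moments and nonsingular covariance $\Sigma$. For a.e.\ $(\mu,\alpha)$, both conclusions hold for the Markowitz weights $w_0=\Sigma^{-1}\mu$ and their sample version $\hat w=\hat\Sigma^{-1}\hat\mu$.
\end{corollary}

\begin{proof}
The first statement follows from \eqref{eq:main} and the central limit theorem. For a Donsker class, the bootstrap empirical process converges conditionally to the same limit as the empirical process \cite{GZ}. Hence $F_n^*-F$ satisfies (F2) unconditionally, and \eqref{eq:main} holds for the starred quantities. Subtract the two expansions and apply the bootstrap central limit theorem for a mean.

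The weights $\hat\Sigma^{-1}\hat\mu$ are a smooth function of the first two sample moments, so both linearizations hold by the delta method. Changing $\mu$ adds a linear function of $w$ to $q_u(w)$, and so leaves the set of regular pairs unchanged. The map $\mu\mapsto\Sigma^{-1}\mu$ preserves null sets, and Theorem~\ref{thm:pop}(b) applies.
\end{proof}

Whenever $V>0$, a bootstrap that re-estimates the weights in each resample therefore gives asymptotically correct confidence intervals for VaR. It requires no estimate of a density or of the Euler gradient. An interval based only on the Bahadur variance $\sigma^2\alpha(1-\alpha)$ omits $D_1$, which in general has the same order as $D_2$.

\appendix

\section{Local Polynomial Approximation}

The following estimates are of a standard type; see \cite{Dor}. We include proofs in the form used above. Define $\beta_j$ on $\RR^d$ by \eqref{eq:beta}.

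\begin{lemma}\label{lem:poly}
\begin{enumerate}
\item[(a)] If $(d+1)/2\le a\le p+1/2$ and $v\in H^a(\RR^d)$, then $\sum_{j\ge0}2^{2aj}\|\beta_j(v)\|_2^2\le C\|v\|_{H^a}^2$. In particular $2^{aj}\beta_j(v)\to0$ a.e.
\item[(b)] If $0<s<1$ and $\beta_j(v)(w_0)=o(2^{-j(1+s)})$, then $v(w)=\ell(w)+o(\|w-w_0\|^{1+s})$ for an affine function $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\psi$ have frequencies of norm at most $2^k$, and put $\varrho=\min(2^{-j},2^{-k})$. The Sobolev inequality gives
\[
|\psi(y)|^2\le C\sum_{i\le d}\varrho^{2i-d}\int_{B(y,\varrho)}|\nabla^i\psi|^2 .
\]
For $y\in B(w,2^{-j})$, enlarge the domain to $B(w,2^{1-j})$ and integrate in $w$. Since $\|\nabla^i\psi\|_2\le C2^{ki}\|\psi\|_2$,
\[
\Big\|\sup_{B(\cdot,2^{-j})}|\psi|\Big\|_2\le C\max(1,2^{k-j})^{d/2}\|\psi\|_2 .
\]
Write $v=\sum_{k\ge0}v_k$ by restricting its Fourier transform to the unit ball and to dyadic shells. The series converges uniformly because $a>d/2$. For $k>j$, apply the last bound to $v_k$. For $k\le j$, apply it to the derivatives of $v_k$ of order $p+1$ and use Taylor's theorem, which gives $\|\beta_j(v_k)\|_2\le C2^{-(j-k)(p+1)}\|v_k\|_2$. In both cases
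\[
2^{aj}\|\beta_j(v_k)\|_2\le C2^{-|j-k|/2}\,2^{ak}\|v_k\|_2 .
\]
Sum over $k$ and apply Young's inequality for sequences.

(b) Choose polynomials $\pi_j$ with error $o(2^{-j(1+s)})$ on $B(w_0,2^{-j})$. By scaling and equivalence of norms, the Taylor coefficients of degree $k$ of $\pi_{j+1}-\pi_j$ at $w_0$ are $o(2^{j(k-1-s)})$. For $k=0,1$ these bounds are summable in $j$, so the coefficients of $\pi_j$ converge, with error $o(2^{j(k-1-s)})$. Their limits define $\ell$. For $k\ge2$ the powers grow geometrically, so the coefficients of $\pi_j$ are themselves $o(2^{j(k-1-s)})$. Hence $\pi_j-\ell=o(2^{-j(1+s)})$ on $B(w_0,2^{-j})$, and the same is true of $v-\ell$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AC} A. Ahidar-Coutrix. Bahadur--Kiefer theory for the sliced quantile process. arXiv:2612.23403, 2026.
\bibitem{AB} A. Ahidar-Coutrix and P. Berthet. Convergence of multivariate quantile surfaces. Preprint, 2016.
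\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{Arc} M. A. Arcones. Second order representations of the least absolute deviation regression estimator. \emph{Ann. Inst. Statist. Math.} 50, 1998.
\bibitem{AY} M. A. Arcones and B. Yu. Central limit theorems for empirical and $U$-processes of stationary mixing sequences. \emph{J. Theoret. Probab.} 7, 1994.
\bibitem{Bah} R. R. Bahadur. A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 1966.
\bibitem{CSS} S. Cambanis, G. Simons and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. \emph{Z. Wahrsch. Verw. Gebiete} 36, 1976.
\bibitem{Dor} J. R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95, 1985.
\bibitem{Fed} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
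\bibitem{Gho} J. K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} 42, 1971.
\bibitem{GZ} E. Gin\'e and J. Zinn. Bootstrapping general empirical measures. \emph{Ann. Probab.} 18, 1990.
\bibitem{GLS} C. Gouri\'eroux, J.-P. Laurent and O. Scaillet. Sensitivity analysis of values at risk. \emph{J. Empirical Finance} 7, 2000.
\bibitem{Hon} L. J. Hong. Estimating quantile sensitivities. \emph{Oper. Res.} 57, 2009.
\bibitem{Kie} J. Kiefer. On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38, 1967.
\bibitem{KP} J. Kim and D. Pollard. Cube root asymptotics. \emph{Ann. Statist.} 18, 1990.
\bibitem{Lak} C. Lakshminarayan. On stability and decomposition of sample quantiles under heavy-tailed distributions. arXiv:2605.18370, 2026.
\bibitem{Lov} L. Lov\'asz. On the number of halving lines. \emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.} 14, 1971.
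\bibitem{PS} Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Math. J.} 102, 2000.
\bibitem{Ran} R. H. Randles. On the asymptotic normality of statistics with estimated parameters. \emph{Ann. Statist.} 10, 1982.
\bibitem{Rub} B. Rubin. Inversion and characterization of the hemispherical transform. \emph{J. Anal. Math.} 77, 1999.
\bibitem{Rus} L. R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference} 139, 2009.
\bibitem{Str} R. S. Strichartz. $L^p$ estimates for Radon transforms in Euclidean and non-Euclidean spaces. \emph{Duke Math. J.} 48, 1981.
\bibitem{Tas} D. Tasche. Conditional expectation as quantile derivative. arXiv:math/0104190, 2001.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
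\end{thebibliography}

\end{document}
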